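# Continual finite-sum minimization under the Polyak-Łojasiewicz condition without drift assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In *continual finite-sum minimization* (CFSM), functions $f_1,\dots,f_n$ arrive one at a time, and every prefix average $\sum_{j\le i}f_j/i$ must be minimized to accuracy $\epsilon$. Under the Polyak-Łojasiewicz (PL) condition, the best known bound is $\tilde O(n/\sqrt\epsilon)$ first-order oracle calls (FOs). It needs two assumptions that force the minimizers to drift slowly.

We remove both assumptions and determine what governs the complexity. To every stream we associate a quantity $\mathcal E$, built from packing numbers that count how many different prefix problems occur at each scale. One method, which is not told these numbers, uses $\tilde O(\mathcal E)$ FOs. For *every* stream, any randomized method needs $\tilde\Omega(\mathcal E)$ FOs on some stream whose packing numbers are no larger, up to a constant factor in $\epsilon$. The bounds also match in the condition number, once it exceeds a universal constant.

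As special cases, the first of the earlier assumptions alone gives $\tilde O(n+\sqrt{n/\epsilon})$ FOs, and the second alone gives $\tilde O(\min\{n^2,n+1/\epsilon\})$. The rate $\tilde O(n+\sqrt{n/\epsilon})$ also holds when the minimizers jump arbitrarily along a curve of bounded length.

## 1 Introduction

*Finite-sum minimization* is the problem of approximately minimizing an average of $n$ smooth functions, as in empirical risk minimization. Its cost is measured in FOs, that is, evaluations of one gradient $\nabla f_j(x)$. The PL case is well understood. With condition number $\kappa$, PAGE needs $\tilde O(n+\kappa\sqrt n)$ FOs (Li et al., 2021). Lower bounds were proved by Yue et al. (2023) for full gradients, by Bai et al. (2024) for linear-span methods, and by Peng et al. (2026) for all randomized methods.

*Continual finite-sum minimization:* When the data set grows, a good model is needed after each arrival. Mavrothalassitis et al. (2024) formalized this requirement.

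**Definition 1.** *At stage $i\in[n]$, a method may query $f_1,\dots,f_i$ and must then output a point $\hat x_i$. Write $g_i=\frac1i\sum_{j\le i}f_j$ and $g_i^\star=\min g_i$. The method has accuracy $\epsilon$ if $\mathbb E[g_i(\hat x_i)]-g_i^\star\le\epsilon$ for all $i$.*

They obtained $\tilde O(n/\epsilon^{1/3}+1/\sqrt\epsilon)$ FOs for strongly convex Lipschitz functions on a compact domain. The closest work to ours is *Continual finite-sum minimization under the Polyak-Łojasiewicz condition*, cited as [PL]. Its Theorem 1 gives $\tilde O(n/\sqrt\epsilon)$ FOs when every $g_i$ is PL and Assumptions 1 and 2 below both hold.

Both papers rely on nearby stages having nearby solutions. Some easy streams do not have this property.

**Example 1 (Jumping minimizers).** *Suppose that the minimizers are unique and lie on a curve of bounded length, but move a constant distance at every stage. The constants in both assumptions are then at least of order $n$, and the bound of [PL] is at least $n^{3/2}/\sqrt\epsilon$. Yet most stages resemble some earlier stage. Our method exploits this and uses $\tilde O(n+\sqrt{n/\epsilon})$ FOs.*

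**Our contribution and results:** Split the stages into epochs $[N,2N)$, with $N$ a power of two. Let $P_N(s)$ be the largest number of stages in an epoch whose problems pairwise differ by more than $s$, measured through gradients (Definition 3). Let $\mu$ be the PL constant and $\sigma=\sqrt{\mu\epsilon}/4$.

**Main Result.** *Up to logarithmic factors and a constant factor in $\epsilon$, and for $\kappa$ above a universal constant, the FO complexity of CFSM on PL streams with packing numbers at most $P_N(s)$ is*
$$\mathcal E=\sum_N\ \sup_{s\ge\sigma}\ P_N(s)\cdot\min\Big\{\frac{\kappa^2s^2}{\sigma^2},\ N+\kappa\sqrt N\Big\}.$$
*One method attains this bound for all packing numbers simultaneously.*

Table 1: FO complexity of CFSM under the PL condition, with all parameters but $n$ and $\epsilon$ fixed.

| Method | Number of FOs | Additional assumption |
|---|---|---|
| PAGE at each stage | $\tilde O(n^2)$ | none |
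| CSVRG-PL [PL] | $\tilde O(n/\sqrt\epsilon)$ | Assumptions 1 and 2 |
| Algorithm 1 | $\tilde O(\mathcal E)$, never above $\tilde O(n^2)$ | none |
| Algorithm 1 | $\tilde O(n+\sqrt{n/\epsilon})$ | Assumption 1 |
| Algorithm 1 | $\tilde O(n+1/\epsilon)$ | Assumption 2 |
| Algorithm 1 | $\tilde O(n+n^{1-q/2}\epsilon^{-q/2})$ | minimizers in a set of dimension $q\le2$ |
| Algorithm 1 | $\tilde O(n+n^{1-2/q}/\epsilon)$ | minimizers in a set of dimension $q\ge2$ |

**Remark 1.** *At $\epsilon=1/n$, either assumption alone gives $\tilde O(n)$ FOs, where [PL] needs both for $\tilde O(n^{3/2})$. This does not contradict Theorem 3 of Mavrothalassitis et al. (2024). That theorem excludes a bound $O(n/\epsilon^\alpha)$ with $\alpha<1/4$ that holds for all $n$ and $\epsilon$. It is not a lower bound at each pair $(n,\epsilon)$.*

Our two contributions, and the ideas they borrow, are as follows.

**1.** We store past solutions in a forest and maintain a gradient estimate at each of them. The main observation is that the stages which create nodes of a given rank form a packing. Sampling short differences sparsely is the multilevel Monte Carlo idea of Heinrich & Sindambiwe (1999). Related estimators appear in Zhou et al. (2018) and Carlon et al. (2020). The forest resembles chaining (Dudley, 1967) and cover trees (Beygelzimer et al., 2006). The inner solver is normalized SPIDER (Fang et al., 2018), based on the SARAH estimator (Nguyen et al., 2017). Refreshing a stored full gradient with one FO per stage is due to Mavrothalassitis et al. (2024).

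**2.** We show that any prescribed drift within an epoch can be made as costly as our upper bound allows. For a single hard subproblem we adapt the gated chain of Carmon et al. (2020), in the finite-sum form of Peng et al. (2026), where each hidden direction is spread over many components. The new step places many independent subproblems along the drift, so that a query sees at most one of them while *every* prefix average remains globally PL.

## 2 Preliminaries and results

Norms are Euclidean. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides logarithmic factors.

**Definition 2.** *Let $0<\mu\le L$ and $\kappa=L/\mu$. A stream $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ is admissible if every $\nabla f_j$ is $L$-Lipschitz and every $g_i$ is $\mu$-PL:*
$$\|\nabla g_i(x)\|^2\ge2\mu\,(g_i(x)-g_i^\star)\quad\text{for all }x.$$

The stream is fixed in advance. A method knows $n,L,\mu,\epsilon$ and a starting point $x_0$. Let $\mathcal X_i^\star$ be the set of minimizers of $g_i$. The PL condition implies $g_i(x)-g_i^\star\ge\frac\mu2\operatorname{dist}(x,\mathcal X_i^\star)^2$ (Karimi et al., 2016), and therefore
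$$\operatorname{dist}(x,\mathcal X_i^\star)\le\|\nabla g_i(x)\|/\mu.\tag{1}$$

**Definition 3 (Drift and packing).** *Let $\sigma=\sqrt{\mu\epsilon}/4$ and $\mathcal S_j=\{x:\|\nabla g_j(x)\|\le\sigma\}$. For $j<i$, the drift from $j$ to $i$ is*
$$\Delta(j,i)=\sup_{x\in\mathcal S_j}\Big\|\frac1i\sum_{l=j+1}^i\nabla f_l(x)\Big\|.$$
*For a power of two $N\le n$, let $I_N=\{N,\dots,2N-1\}\cap[n]$. The packing number $P_N(s)$ is the largest size of a set $J\subseteq I_N$ with $\Delta(j,i)>s$ for all $j<i$ in $J$. Finally,*
$$\operatorname{cost}_N(s)=\min\{\kappa^2s^2/\sigma^2,\ N+\kappa\sqrt N\},\qquad \mathcal E=\sum_N\sup_{s\ge\sigma}P_N(s)\operatorname{cost}_N(s).$$

Since $1\le P_N(s)\le N$, we always have $\mathcal E=O(n^2+\kappa n^{3/2})$. The identity $ig_i=jg_j+\sum_{l=j+1}^if_l$ gives
$$\|\nabla g_i(x)\|\le\sigma+\Delta(j,i)\quad\text{for }x\in\mathcal S_j.\tag{2}$$
We also write $\Gamma=\max\{\sigma,\|\nabla f_1(x_0)\|,\max_{j<i}\Delta(j,i)\}$. It appears only inside a logarithm, and the method does not need to know it.

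**Theorem 1.** *Let $0<\delta\le1/(54n^2)$. On every admissible stream, Algorithm 1 has accuracy $\epsilon$. Moreover, with probability at least $1-\delta$, all its outputs satisfy $g_i(\hat x_i)-g_i^\star\le\epsilon$. Its expected number of FOs is*
$$O\Big(\mathcal E\cdot\big[\log^3(2n)\log(n/\delta)+\log(2\kappa\Gamma/\sigma)\big]\Big).$$

Our lower bounds apply to all randomized methods. These may query arbitrary points and also receive function values.

**Theorem 2.** *There are universal constants $c_0,C_0>0$ with the following property. Let $n\ge4$ and $\kappa\ge C_0$, and take any admissible stream, with packing numbers $P_N(s)$ and complexity $\mathcal E$. Consider all admissible streams, in any finite dimension, whose packing numbers are at most $P_N(s)$ for every $N$ and $s\ge\sigma$. A method with accuracy $c_0\epsilon$ on all of them uses $\Omega(\mathcal E/\log n)$ FOs in expectation on one of them.*

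The assumptions of [PL] are two ways of bounding $P_N$. Our constant $G$ is their $LD$.

**Assumption 1.** $\|\nabla f_i(x)\|\le G$ *for all $j<i$ and $x\in\mathcal X_j^\star$.*

**Assumption 2.** $\|x-x'\|^2\le K(i-j)/i$ *for all $j<i$, $x\in\mathcal X_i^\star$ and $x'\in\mathcal X_j^\star$.*

**Corollary 1.** *Consider an admissible stream.*

*(i) Under Assumption 1 alone,* $\mathcal E=O\big(n+\kappa^2\sqrt n+\kappa G\sqrt{n/(\mu\epsilon)}\big)$.

*(ii) Under Assumption 2 alone,* $\mathcal E=O\big(n+\kappa^2\sqrt n+\kappa^2L^2K\log(2n)/(\mu\epsilon)\big)$.

*(iii) Let $A,q>0$. Suppose that for every $\rho>0$ the sets $\mathcal X_i^\star$ can be split into at most $\lceil(A/\rho)^q\rceil$ groups, each of diameter at most $\rho$ in Hausdorff distance. For fixed $L,\mu,A,q$, we have $\mathcal E=O(n+n^{1-q/2}\epsilon^{-q/2}\log 2n)$ if $q\le2$, and $\mathcal E=O(n+n^{1-2/q}\epsilon^{-1}\log 2n)$ if $q\ge2$.*

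Appendix A contains the proof, which also bounds the drift entering $\Gamma$.

## 3 Our method and convergence results

Fix an epoch $I_N$. Let $h\ge0$ be the least integer with $\kappa^24^h\ge N$. Put $s_r=2^r\sigma$ and $\Lambda=\ln(4n/\delta)$. For $0\le r<h$, put
$$T_r=\lceil86\kappa2^r\rceil,\qquad p_r=\min\{1,\ 20h^2T_r^2\Lambda/N\}.$$

The method stores some past outputs as *anchors*. Each anchor $a$ has a rank in $\{0,\dots,h\}$ and an estimate $\tilde\nabla_i(a)$ of $\nabla g_i(a)$.

Anchors of rank $h$ are *roots*, and their estimates are exact. An anchor $a$ of rank $r<h$ has a parent $a'$ of higher rank and its own independent coins $\zeta_j\sim\mathrm{Bernoulli}(p_r)$. Its estimate is
$$\tilde\nabla_i(a)=\tilde\nabla_i(a')+\frac1i\sum_{j\le i}\frac{\zeta_j}{p_r}\big(\nabla f_j(a)-\nabla f_j(a')\big).\tag{3}$$
The sum is computed when $a$ is created and gains one term per stage. Only terms with $\zeta_j=1$ cost FOs.

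Roots are computed with the following result.

**Fact 1 (PAGE; Li et al., 2021, Corollary 6).** *For an admissible stream and any $x$, one can compute $x'$ with $\mathbb E[g_i(x')]-g_i^\star\le\frac12(g_i(x)-g_i^\star)$ using $O(i+\kappa\sqrt i)$ FOs in expectation.*

---
**Algorithm 1** Anchor forest

For each stage $i=1,\dots,n$:

1. If $i$ starts an epoch, discard all anchors. Otherwise update their estimates.
2. Find the least $\ell\in\{0,\dots,h\}$ for which some anchor $a$ of rank at least $\ell$ has $\|\tilde\nabla_i(a)\|\le3s_\ell$.
3. If $\ell=0$, output $\hat x_i=a$.
4. If $\ell\ge1$, output $\hat x_i=\mathrm{Descend}(a,\tilde\nabla_i(a),T_{\ell-1})$. Store it as an anchor of rank $\ell-1$ with parent $a$.
5. If no $\ell$ exists, start from the most recently computed root, even if discarded, or from $x_0$ when $i=1$. Apply Fact 1 repeatedly until an exact gradient evaluation shows $\|\nabla g_i\|\le\sigma$. Output this point and store it as a root.

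---
**Algorithm 2** $\mathrm{Descend}(x,v,T)$ at stage $i$

Set $\eta=\sigma/(4L)$ and $B=\lceil11T\Lambda\rceil$. While $\|v\|>3\sigma/4$ and fewer than $T$ steps have been taken:

1. Set $x^+=x-\eta v/\|v\|$ and draw $j_1,\dots,j_B$ independently and uniformly from $[i]$.
2. Set $v\leftarrow v+\frac1B\sum_{t=1}^B(\nabla f_{j_t}(x^+)-\nabla f_{j_t}(x))$ and $x\leftarrow x^+$.

Return $x$.

---

The anchor used at a stage depends on the errors of the estimates. We therefore control all errors at once.

**Lemma 1 (Estimates).** *With probability at least $1-\delta$, the following event $\mathcal G$ holds. Every anchor satisfies $\|\tilde\nabla_i(a)-\nabla g_i(a)\|\le\sigma/8$ throughout its life, and $\|v-\nabla g_i(x)\|\le\sigma/4$ throughout every call of Algorithm 2.*

The PL condition bounds the length of a descent path, so $T_r$ steps suffice.

**Lemma 2 (Descent).** *On $\mathcal G$, an anchor created at stage $i$ lies in $\mathcal S_i$.*

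An anchor is created only when all earlier anchors of its rank are far from stationary. This links the method to Definition 3.

**Lemma 3 (Packing).** *On $\mathcal G$, at most $P_N(s_r)$ anchors of rank $r$ are created in $I_N$.*

The three lemmas are proved in Appendices B, C and D. Up to logarithms, an anchor of rank $r$ costs $\operatorname{cost}_N(s_r)$ FOs to create and maintain. Appendix E sums these costs and proves Theorem 1.

## 4 Lower bounds

If the functions arriving in an epoch are linear, they determine the drift in that epoch exactly. The next lemma makes any such sequence hard by choosing the functions that precede it.

**Lemma 4 (Hard streams).** *Let $\kappa\ge C_0$ and $s\ge\sigma$, and let $N\in[4,n]$ be a power of two. Take any vectors $b_l$, $l\in I_N$, and put $Z_i=\sum_{l=N}^ib_l$. Let $J\subseteq I_N$ be nonempty, and suppose that the points $0$ and $Z_k$, $k\in J$, are pairwise at least $Ns$ apart. There is a finite family of admissible streams, in variables $(u,y)$, with these properties.*

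*(a) $f_l(u,y)=-\langle b_l,u\rangle$ for $l\in I_N$, and $f_l=g_{2N-1}$ for $l\ge2N$.*

*(b) Every $g_i$ has a unique minimizer. Also $\nabla f_l(0)=0$ for $l<N$, and $\Delta(j,i)\le\sigma$ for $j<i<N$.*

*(c) A method with accuracy $c_0\epsilon$ on the family uses $\Omega(|J|\operatorname{cost}_N(s))$ FOs in expectation on some member.*

The proof is in Appendix F. Moving $Z_i$ through the vertices of a simplex gives Theorem 2. Moving it along a line, or in mutually orthogonal directions, gives the next result. Both deductions are in Appendix G.

**Corollary 2.** *Let $n\ge7$ and $\kappa\ge C_0$. Accuracy $c_0\epsilon$ requires the following expected numbers of FOs in the worst case.*

*(i) $\Omega\big(\min\{\kappa G\sqrt{n/(\mu\epsilon)},\ n^2+\kappa n^{3/2}\}\big)$ under Assumption 1, if $G\ge\sigma\max\{1,\sqrt n/\kappa\}$. This remains true if Assumption 2 also holds with $K=G^2/\mu^2$.*

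*(ii) $\Omega(\min\{\mu K/\epsilon,\ n^2\})$ under Assumption 2, if $\epsilon\le\mu K/n$.*

When also $\epsilon\le\mu G^2/L^2$, part (i) matches our upper bound in all of $n,\epsilon,L,\mu,G$, up to logarithms. Part (ii) matches it in $n$ and $\epsilon$.

## 5 Conclusion

The cost of CFSM under the PL condition is governed by how many different prefix problems occur at each scale. Slow drift is one of several ways to keep this number small, and a single method adapts to all of them.

**Limitations:** Our FO bound holds in expectation and has more logarithmic factors than that of [PL]. It need not be better when $1/\epsilon$ is polylogarithmic in $n$. The method stores and scans up to $n$ anchors, which the FO model does not charge for. The lower bounds use high dimension and nonconvex components.

## A Proof of Corollary 1

Let $x\in\mathcal S_j$ and let $x_j^\star$ be a nearest minimizer of $g_j$. By (1), $\|\nabla f_l(x)-\nabla f_l(x_j^\star)\|\le\kappa\sigma$ for every $l$. Also $\frac1i\sum_{l=j+1}^i\nabla f_l(x_j^\star)=\nabla g_i(x_j^\star)$. Writing $d_H$ for Hausdorff distance, smoothness gives
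$$\Delta(j,i)\le L\,d_H(\mathcal X_i^\star,\mathcal X_j^\star)+\kappa\sigma\,\frac{i-j}{i}.\tag{4}$$
For $s\ge\sigma$, bounding a minimum by a geometric mean gives
$$\operatorname{cost}_N(s)\le\min\{\kappa^2s^2/\sigma^2,N\}+\kappa\sqrt N\le2\kappa\sqrt N\,s/\sigma.\tag{5}$$
An additive $1$ in a bound on $P_N$ contributes $O(n+\kappa\sqrt n)$ to $\mathcal E$.

(i) Here $\Delta(j,i)\le(G+\kappa\sigma)(i-j)/i$. Consecutive members of a packing are thus more than $Ns/(G+\kappa\sigma)$ stages apart, so $P_N(s)\le1+(G+\kappa\sigma)/s$. Apply (5) and sum the geometric series in $\sqrt N$.

(ii) By (4), $\Delta(j,i)>s$ forces $(i-j)/N>\min\{s^2/(4L^2K),\ s/(2\kappa\sigma)\}$. Hence $P_N(s)\le1+4L^2K/s^2+2\kappa\sigma/s$. Use $\operatorname{cost}_N(s)\le\kappa^2s^2/\sigma^2$ on the second term and (5) on the third.

(iii) Split $I_N$ into $\lceil2\kappa\rceil$ windows on which $(i-j)/N\le1/(2\kappa)$. Group the stages using $\rho=s/(2L)$. By (4), two stages in the same window and group have drift at most $s$. Thus $P_N(s)=O(1+\min\{N,s^{-q}\})$. Also $\operatorname{cost}_N(s)=O(\min\{s^2/\epsilon,N\})$.

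For $q\le2$, use $\min\{s^2/\epsilon,N\}\le(s^2/\epsilon)^{q/2}N^{1-q/2}$. For $q\ge2$, use $\min\{N,s^{-q}\}\le N^{1-2/q}s^{-2}$. ∎

## B Proof of Lemma 1

We use the Bernstein form of Theorem 3.4 of Pinelis (1994). Let $(X_t)$ be a martingale in Euclidean space with $X_0=0$. Suppose that its increments have norm at most $A$ and that their conditional second moments sum to at most $V$. Then
$$\Pr\big[\max_t\|X_t\|\ge u\big]\le2\exp\Big(-\frac{u^2}{2V+2Au/3}\Big).\tag{6}$$

*Edges.* Condition on the history up to the creation of an anchor $a$ of rank $r<h$, before its coins are drawn. Algorithm 2 takes at most $T_r$ steps, so $L\|a-a'\|\le Y:=T_r\sigma/4$. Consider
$$X_i=\sum_{j\le i}(\zeta_j/p_r-1)\big(\nabla f_j(a)-\nabla f_j(a')\big),\qquad i<2N.$$
If $p_r=1$, this vanishes. Otherwise apply (6) with $A=Y/p_r$, $V=2NY^2/p_r$ and $u=N\sigma/(8h)\le NY$. The fraction in (6) is at least
$$\frac{p_ru^2}{5NY^2}=\frac{p_rN}{20h^2T_r^2}=\Lambda.$$
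Except with probability $2e^{-\Lambda}$, the edge therefore adds error $\|X_i\|/i\le\sigma/(8h)$ to (3) at every $i\in I_N$.

*Descents.* Condition on the history up to a call of Algorithm 2. The change in $v-\nabla g_i(x)$ since the start of the call is a martingale with at most $TB$ increments, one for each centered sample. Each has norm at most $\sigma/(2B)$ and conditional second moment at most $\sigma^2/(16B^2)$. With $u=\sigma/8$, the fraction in (6) is $B/(8T+8/3)\ge\Lambda$.

Each stage creates at most one edge and makes at most one call. So all these bounds hold except with probability $4ne^{-\Lambda}=\delta$. Ranks increase strictly towards a root, so each path has at most $h$ edges. Anchor errors are thus at most $\sigma/8$, and a descent adds at most another $\sigma/8$. ∎

## C Proof of Lemma 2

Roots lie in $\mathcal S_i$ by the exact test in Step 5. Consider a call that creates an anchor of rank $r<h$, and put $e(x)=g_i(x)-g_i^\star$.

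Whenever a step is taken, $\|v\|>3\sigma/4$. On $\mathcal G$ this gives $0<\|\nabla g_i(x)\|\le\frac43\|v\|$. By smoothness,
$$e(x)-e(x^+)\ge\eta\Big(\|v\|-\frac\sigma4-\frac{L\eta}2\Big)\ge\frac\eta2\|v\|\ge\frac{3\eta}8\|\nabla g_i(x)\|\ge\frac{3\eta}8\sqrt{2\mu\,e(x)}.$$
Each step therefore reduces $\sqrt e$ by at least $\frac3{16}\eta\sqrt{2\mu}$.

At the starting anchor, $\|\nabla g_i(a)\|\le3s_{r+1}+\sigma/8\le8s_r$, so $\sqrt{e(a)}\le8s_r/\sqrt{2\mu}$. The number of steps is at most
$$\frac{64s_r}{3\mu\eta}=\frac{256}3\kappa2^r<T_r.$$
Hence the call ends with $\|v\|\le3\sigma/4$, and $\|\nabla g_i(x)\|\le\sigma$. ∎

## D Proof of Lemma 3

Suppose that anchors of rank $r$ are created at stages $j<i$ of the same epoch, and let $a$ be the earlier one. At stage $i$, the test in Step 2 failed for $\ell=r$. This is true for both $r<h$ and $r=h$. In particular, $\|\tilde\nabla_i(a)\|>3s_r$.

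By Lemma 2, $a\in\mathcal S_j$. Lemma 1 and (2) then give
$$\Delta(j,i)>3s_r-\sigma/8-\sigma>s_r.$$
So the creation stages form a set $J$ as in Definition 3. ∎

## E Overall complexity and proof of Theorem 1

*Accuracy.* On $\mathcal G$, each output has gradient norm at most $4\sigma$. By the PL condition, its gap is at most $\epsilon/2$.

Outside $\mathcal G$ we use a deterministic bound. An edge with $p_r<1$ adds error at most $Y/p_r\le N\sigma/h$, so all anchor errors are at most $n\sigma$. For $r<h$ we have $\kappa2^r<\sqrt N$, and so $T_r\le87\sqrt n$. An output of Step 4 thus has gradient norm at most
$$3s_{r+1}+n\sigma+T_r\sigma/4\le29n\sigma.$$
The same bound holds in Steps 3 and 5. Every gap is therefore at most $27n^2\epsilon$, and every expected gap is at most $\epsilon/2+27n^2\epsilon\delta\le\epsilon$.

*Cost of one anchor.* Every FO serves to create or maintain an anchor. Condition on the history up to the decision to create one, of rank $r$.

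If $r<h$, the descent uses at most $2T_rB$ FOs. Maintaining (3) for the whole epoch uses at most $4Np_r$ in expectation. Since $\operatorname{cost}_N(s_r)=\kappa^24^r$, the total is $O(h^2\Lambda\operatorname{cost}_N(s_r))$.

If $r=h$, the starting point is $x_0$ or an earlier root. Its gradient norm is at most $2\Gamma$, by (2) and the definition of $\Gamma$. Recall that $\|\nabla g_i\|^2\le2L(g_i-g_i^\star)$. After $t$ applications of Fact 1, the expected squared gradient norm is thus at most $4\kappa\Gamma^22^{-t}$. By Markov's inequality, the expected number of applications is $O(\log(2\kappa\Gamma/\sigma))$.

Each application, with its test, costs $O(N+\kappa\sqrt N)$ in expectation. Maintaining the root costs at most $N$. Finally, $\kappa^24^h\ge\max\{N,\kappa\sqrt N\}$, so $N+\kappa\sqrt N\le2\operatorname{cost}_N(s_h)$.

*Summation.* By Lemma 3, the expected number of rank-$r$ anchors in $I_N$ is at most $P_N(s_r)+\delta N\le2P_N(s_r)$. Multiply by the costs above. Summing over the $h=O(\log2n)$ non-root ranks, the roots and the epochs gives the stated bound. ∎

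## F Proof of Lemma 4

We work in normalized units and rescale in Appendix F.3.

### F.1 The construction

Put $H=N/4$, $R=s/\sigma\ge1$ and $z_i=2Z_i/(N\sigma)$. The points $0$ and $z_k$, $k\in J$, are pairwise at least $2R$ apart. For a small universal $\alpha\in(0,1/2]$, define
$$\phi_k(u)=\alpha\big(1-4\|u-z_k\|^2/R^2\big)_+^3.$$
This function is positive exactly on the open ball of radius $R/2$ about $z_k$, which we call *ball $k$*. The balls have disjoint closures, and $\|u\|\ge3/2$ on each. Also $\|\nabla\phi_k\|\le C\alpha/R$ and $\|\nabla^2\phi_k\|\le C\alpha/R^2$.

Let $m\le H$ be a power of two, $T\ge1$ an integer, and $M$ a large multiple of $m$. Write $y=(y_1,\dots,y_T)$ with $y_t\in\mathbb R^M$. For each *link* $(k,t)\in J\times[T]$, draw a unit vector $v_{k,t}$ uniformly and independently from $\{\pm M^{-1/2}\}^M$.

Let $\rho(x)=\sqrt{1+\|x\|^2}$ and $\pi(x)=x/\rho(x)$. Differentiation gives
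$$\pi'(x)=\frac I\rho-\frac{xx^\top}{\rho^3},\qquad\|\pi'\|\le\frac1\rho,\qquad\|\pi''\|\le\frac{6\|x\|}{\rho^3}\le\min\Big\{3,\frac6{\rho^2}\Big\}.\tag{7}$$
For a unit vector $v$, the function
$$\psi_v(x)=\tfrac12\|x\|^2-\tfrac16\big(1+\langle v,\pi(x)\rangle\big)+\beta$$
is therefore $\frac12$-strongly convex. We choose the universal constant $\beta$ so that its minimum is $0$. Its minimizer is $\theta_\star v$, where $\theta_\star(1+\theta_\star^2)^{3/2}=1/6$. We will use the implication
$$\theta(1+\theta^2)^{3/2}\ge1/6\ \Longrightarrow\ \theta/\sqrt{1+\theta^2}>1/10.\tag{8}$$
Fix a smooth nondecreasing gate $\gamma$ that equals $0$ on $(-\infty,1/20]$ and $1$ on $[1/10,\infty)$.

For an array $\xi=(\xi_{k,t})$ of vectors in $\mathbb R^M$, define
$$F_\xi(u,y)=\tfrac12\|u\|^2+\tfrac T2\|y\|^2+\sum_{k\in J}W_k(u,y).$$
Here $W_k=0$ outside ball $k$. Inside it, $W_k$ has one of two forms.

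- **Type A**, with $T=1$: $\ W_k=-\phi_k(u)\,R\,\langle\xi_{k,1},\pi(y/R)\rangle$.
- **Type B**: $\ W_k=\dfrac{\phi_k(u)^2}T\,w_k\Big(\dfrac{Ty}{\phi_k(u)}\Big)$, where
$$w_k(x)=\sum_{t=1}^T\Big[\beta-\tfrac16\gamma(a_{t-1})\big(1+\langle\xi_{k,t},\pi(x_t)\rangle\big)\Big],\qquad a_t=\langle v_{k,t},\pi(x_t)\rangle,\quad a_0=1.$$

In both cases $F_\xi$ is affine in $\xi$. Write $|\xi|=\max_{k,t}\|\xi_{k,t}\|$. Call a point *aligned* with $(k,t)$ if $\langle v_{k,t},y_t\rangle>\|y_t\|/20$.

### F.2 Smoothness and the PL condition

**Lemma 5.** *For a sufficiently small universal $\alpha$, the following hold.*

1. *$F_\xi$ is $C(1+|\xi|/R)$-smooth in type A and $CT(1+|\xi|)$-smooth in type B.*
2. *If $|\xi|\le2$, then $F_\xi$ is $c$-PL with unique minimizer $0$, and $\|\nabla F_\xi\|>1$ whenever $u$ lies in one of the balls.*
3. *For every $z$, the function $F_v-\langle z,u\rangle$ is $c$-PL with a unique minimizer.*
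4. *If a point is aligned with at most $T/2$ of the links of $k$, its gap for $F_v-\langle z_k,u\rangle$ is at least a universal $c_2>0$.*

*Proof.* For item 4 we will use the following consequence of expanding the square. If $\|v\|=1$, $\theta\ge0$ and $\langle v,x\rangle\le\|x\|/20$, then
$$\|x-\theta v\|^2\ge\theta^2/2.\tag{9}$$

*Type A.* By (7), $\|\nabla^2W_k\|\le C\alpha|\xi|/R$ and $\|\nabla_uW_k\|\le C\alpha|\xi|$. This proves item 1.

For $|\xi|\le2$ and small $\alpha$, the function $F_\xi$ is $\frac12$-strongly convex. Its gradient vanishes at $0$, and $\|\nabla_uF_\xi\|\ge3/2-1/4$ on the balls. Items 2 and 3 follow.

The minimizer of $F_v-\langle z_k,u\rangle$ is $(z_k,\theta v_{k,1})$, where $\theta=\alpha(1+\theta^2/R^2)^{-3/2}\ge\alpha/2$. Strong convexity and (9) give item 4.

*Type B, item 1.* Drop the index $k$. Put $\Xi=1+|\xi|$ and $\|e\|_x^2=\sum_t\|e_t\|^2/\rho(x_t)^2$. Each summand of $w$ involves at most two consecutive blocks, so (7) gives
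$$|w|\le C\Xi T,\qquad|w'[e]|\le C\Xi\sqrt T\,\|e\|_x,\qquad|w''[e,e']|\le C\Xi\,\|e\|_x\|e'\|_x.$$
Note that $\|e\|_x\le\|e\|$ and $\|x\|_x\le\sqrt T$. For $\tau>0$, let $\Psi(\tau,y)=\tau^2w(x)/T$ with $x=Ty/\tau$. Then $|\Psi|\le C\Xi\tau^2$, and its derivatives are as follows.

| Derivative | Formula | Bound on norm |
|---|---|---|
| $\partial_\tau\Psi$ | $\frac\tau T(2w-w'[x])$ | $C\Xi\tau$ |
| $\nabla_y\Psi$ | $\tau\nabla w$ | $C\Xi\tau\sqrt T$ |
| $\partial_\tau^2\Psi$ | $\frac1T(2w-2w'[x]+w''[x,x])$ | $C\Xi$ |
| $\partial_\tau\nabla_y\Psi$ | $\nabla w-(\nabla^2w)x$ | $C\Xi\sqrt T$ |
| $\nabla_y^2\Psi$ | $T\nabla^2w$ | $C\Xi T$ |

The bounds on $\Psi$ and its first derivatives show that $W=\Psi(\phi(u),y)$, extended by zero, is $C^1$. Its gradient vanishes wherever $\phi=0$. Integrating the second-derivative bounds along segments shows that $\sum_kW_k$ is $C\Xi T$-smooth. For fixed $y$, it is $C\Xi$-smooth in $u$.

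*Item 2.* For $|\xi|\le2$ and small $\alpha$, we have $|W|\le1$, $\|\nabla_uW\|\le1/4$ and $\|\nabla_yW\|\le\sqrt T$. On a ball, it follows that $F_\xi>0$ and
$$\|\nabla_uF_\xi\|\ge\tfrac56\|u\|\ge\tfrac54,\qquad\tfrac T2\|y\|^2\le\|\nabla_yF_\xi\|^2+1.$$
Hence
$$F_\xi\le\tfrac{18}{25}\|\nabla_uF_\xi\|^2+\|\nabla_yF_\xi\|^2+2\le2\|\nabla F_\xi\|^2.$$
Off the balls, $F_\xi=\frac12\|u\|^2+\frac T2\|y\|^2$. This satisfies the same final inequality and vanishes only at $0$.

*Item 3.* Take $\xi=v$ and let $\Phi(x)=\frac12\|x\|^2+w(x)$. Since $\gamma\le1$ and $1+a_t\ge0$,
$$\Phi(x)\ge\sum_t\psi_{v_t}(x_t)\ge\tfrac14\sum_t\|x_t-\theta_\star v_t\|^2.\tag{10}$$
By (8), all gates equal $1$ at $(\theta_\star v_t)_t$. So $\Phi$ vanishes there and nowhere else. We claim that
$$\Phi\le CT\|\nabla\Phi\|^2.\tag{11}$$

If all $a_t\ge1/10$, then $\Phi$ and $\sum_t\psi_{v_t}$ have the same value and gradient. Strong convexity then gives (11).

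Otherwise, let $t$ be the first index with $a_t<1/10$. Then
$$\nabla_{x_t}\Phi=x_t-\omega\,\pi'(x_t)v_t,\qquad\omega=\tfrac16\big(1+\gamma'(a_t)(1+a_{t+1})\big)\in[\tfrac16,C],$$
with $\omega=1/6$ if $t=T$. By (7), this vector can vanish only if $x_t=\theta v_t$ with $\theta(1+\theta^2)^{3/2}=\omega$. By (8), it therefore has no zero on the closed set $\{a_t\le1/10,\ \omega\in[1/6,C]\}$.

Its norm tends to infinity with $\|x_t\|$, uniformly in $\omega$. By rotation invariance, we may take $v_t$ fixed and $x_t$ in a fixed plane containing it. Compactness then gives $\|\nabla\Phi\|\ge c$, with $c$ independent of the dimension. On the other hand,
$$\Phi\le\|\nabla\Phi\|^2+\|\nabla w\|^2+|w|\le\|\nabla\Phi\|^2+CT.$$
This proves (11).

Now let $U=F_v-\frac12\|u\|^2$. On a ball, $U=\phi^2\Phi(x)/T$ and $\nabla_yU=\phi\nabla\Phi(x)$. Off the balls, $U=\frac T2\|y\|^2$. So $0\le U\le C\|\nabla_yU\|^2$ everywhere, and for each $u$ there is exactly one $y$ with $U=0$. Since $U$ is nonnegative and $C$-smooth in $u$, we also have $\|\nabla_uU\|^2\le CU$.

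The function $F=F_v-\langle z,u\rangle$ thus has a unique minimizer. Using $u-z=\nabla_uF-\nabla_uU$, its gap satisfies
$$\tfrac12\|u-z\|^2+U\le\|\nabla_uF\|^2+CU\le C\|\nabla F\|^2.$$

*Item 4.* If $\|u-z_k\|\ge R/4$, the gap is at least $1/32$. Otherwise $\phi_k\ge\alpha(3/4)^3$, and (9) and (10) give $U\ge\phi_k^2\theta_\star^2/16$. ∎

### F.3 The stream

Split the $M$ coordinates into $m$ equal groups. Let $v^{(e)}$ be the array obtained by keeping only group $e$ of each $v_{k,t}$. Let $e(l)$ cycle through $[m]$, and define
$$f_l=\begin{cases}F_0&l\le H,\\ F_{2m\,v^{(e(l))}}&H<l\le2H,\\ 0&2H<l<N,\\ -\langle b_l/\sigma,u\rangle&l\in I_N,\\ g_{2N-1}&l\ge2N.\end{cases}$$

For $i\le2H$, affinity in $\xi$ gives $g_i=F_\xi$ with $|\xi|\le2$. In particular $g_{2H}=F_v$. Setting $z_i=0$ for $i<N$, we have
$$g_i=\frac{2H}i\big(F_v-\langle z_i,u\rangle\big)\quad\text{for }2H\le i<2N,$$
and the factor $2H/i$ lies in $[1/4,1]$. Later averages equal $g_{2N-1}$. By Lemma 5, all $g_i$ are $c_1$-PL for a universal $c_1$, and they have unique minimizers.

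Since $|2mv^{(e)}|=2\sqrt m$, the components are $C_1\max\{1,\sqrt m/R\}$-smooth in type A and $C_1T\sqrt m$-smooth in type B. Put $C_0=C_1/c_1$ and $\bar\kappa=\kappa/C_0\ge1$.

- If $\bar\kappa^2\le H$, use type A. Let $m$ be the largest power of two not exceeding $\min\{H,\bar\kappa^2R^2\}$.
- If $\bar\kappa^2>H$, use type B with $m=H$ and $T=\lfloor\bar\kappa/\sqrt H\rfloor$.

In the first case $\kappa\sqrt N=O(N)$, and in the second $N=O(\kappa\sqrt N)$. In both, the components are $C_1\bar\kappa$-smooth and
$$mT=\Omega(\operatorname{cost}_N(s)).\tag{12}$$

Finally, replace each $f_l$ by $\frac{\sigma^2}\lambda f_l(\lambda\,\cdot/\sigma)$, where $\lambda=\mu/c_1$. This multiplies gradients by $\sigma$, and smoothness and PL constants by $\lambda$. The stream becomes admissible and satisfies (a). Also $\nabla f_l(0)=0$ for $l<N$.

To finish (b), let $j<i<N$. If $j\ge2H$, then $\Delta(j,i)=0$. Otherwise, item 2 of Lemma 5 places $\mathcal S_j$ off the balls. There, each $\nabla f_l$ with $l<N$ equals $\nabla g_j$ or $0$. Hence $\Delta(j,i)\le\sigma$.

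### F.4 Counting queries

We prove (c), describing points in normalized units. Let $m'=\lceil m/1600\rceil$ and $Q=|J|m'T/4$. Run the method against the following simulated oracle. Stop at the end of $I_N$, or just before the number of queries would exceed $Q$.

The oracle keeps a counter $Q_k$ for each ball. A link $(k,t)$ is *open* if $t\le\lfloor Q_k/m'\rfloor$. When a link opens, all its signs are disclosed. On a query to $f_l$ with $l\le2H$ at a point of ball $k$, the oracle does three things.

1. It sets $t=\lfloor Q_k/m'\rfloor+1$. If $t\le T$ and $l>H$, it discloses group $e(l)$ of $v_{k,t}$.
2. It answers with the gates $\gamma(a_{t'})$, $t'\ge t$, replaced by zero. Type A has no gates, so its answer is exact.
3. It increments $Q_k$.

All other queries have answers independent of $v$, and are answered exactly.

Every simulated answer depends only on disclosed signs. Given the history and the method's randomness, the undisclosed signs therefore remain independent and uniform.

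A link that is not open has at most $m'-1<m/1600$ disclosed groups. Its disclosed part thus has norm at most $1/40$. By Hoeffding's inequality, the next query or output is aligned with it with probability at most $e^{-M/3200}$.

Call the simulation *bad* if some query or output is aligned with a link that is not open at that time. Choose $M$ so large that
$$\Pr[\text{bad}]\le(Q+n)\,|J|\,T\,e^{-M/3200}\le1/4.$$
A point not aligned with $(k,t)$ has $a_t\le1/20$, so $\gamma(a_t)=\gamma'(a_t)=0$. Unless the simulation is bad, it therefore agrees with the real run until it stops.

In the real run, call $k\in J$ *successful* if $\hat x_k$ is aligned with more than $T/2$ links of $k$. By item 4 of Lemma 5, an unsuccessful stage has gap at least
$$\frac{\sigma^2}\lambda\cdot\frac{c_2}4=\frac{c_1c_2\,\epsilon}{64}.$$
Take $c_0=c_1c_2/512$. By Markov's inequality, each $k$ is unsuccessful with probability at most $1/8$. By Markov's inequality again, at least half of $J$ is successful with probability at least $3/4$.

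With probability at least $1/2$, this happens and the simulation is not bad. Suppose that the real run then makes at most $Q$ queries. The simulation covers all of $I_N$, so every successful $k$ has more than $T/2$ open links. This gives $\sum_kQ_k>\frac{|J|}2\cdot\frac{m'T}2=Q$, a contradiction.

The expected number of queries, averaged over $v$, is therefore at least $Q/2$. Some $v$ attains this bound, and (12) proves (c). ∎

## G Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* The terms $N=1,2$ of $\mathcal E$ are $O(\kappa)$, while the term $N=4$ is at least $2\kappa$. So there are $N\ge4$ and $s\ge\sigma$ with
$$P_N(s)\operatorname{cost}_N(s)=\Omega(\mathcal E/\log n).$$
We may assume $s\le\sigma\sqrt{2N}$, since the cost is constant beyond that value and $P_N$ is nonincreasing.

Let $P=P_N(s)$. Take a regular simplex with edge length $Ns$ and $P+1$ vertices, one of them $0$. Let $Z_i$ visit the other vertices in the first $P$ stages of $I_N$ and then stay constant. Apply Lemma 4 with these $P$ stages as $J$. It remains to check that its streams lie in the class.

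Within $I_N$, their drift is $\|Z_i-Z_j\|/i\le s$, and it vanishes between stages at the same vertex. Their packing number at scale $s'$ is thus at most $P\le P_N(s')$ for $s'\le s$, and equals $1$ for $s'>s$. Within every other epoch, (a) and (b) give drift at most $\sigma$, so the packing numbers equal $1$. ∎

With $x_0=0$, these streams have $\Gamma\le3\sigma+s=O(\sigma\sqrt n)$, by (a), (b) and (2). On them, the factor in brackets in Theorem 1 is polylogarithmic in $n$, $\kappa$ and $1/\delta$.

*Proof of Corollary 2.* Let $N$ be the largest power of two with $2N-1\le n$. Then $N\ge4$ and $N>n/4$. Take $s=\sigma\max\{1,\sqrt N/\kappa\}$, so that $\operatorname{cost}_N(s)\ge(N+\kappa\sqrt N)/2$.

In both parts, $J$ consists of the stages $N+t-1,N+2t-1,\dots$ of $I_N$, for an integer $t\le N$. Thus $|J|\ge N/(2t)$. The streams of Lemma 4 have unique minimizers $x_i^\star$, equal to $0$ for $i<N$. By (1),
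$$\|x_i^\star-x_j^\star\|\le\frac1{\mu i}\Big\|\sum_{l=j+1}^i\nabla f_l(x_j^\star)\Big\|.\tag{13}$$

(i) Let all $b_l$ equal one vector of norm $G$, and let $t=\lceil Ns/G\rceil$. Then $|J|\ge\frac14\min\{N,G/s\}$. Since $(N+\kappa\sqrt N)/s\ge\kappa\sqrt N/\sigma$, Lemma 4 gives the stated bound.

To check Assumption 1, let $j<i$. The gradient $\nabla f_i(x_j^\star)$ is zero for $i<N$ and has norm $G$ for $i\in I_N$. For $i\ge2N$, it equals $\frac1{2N-1}\sum_{j<l<2N}\nabla f_l(x_j^\star)$, which has norm at most $G$. Then (13) gives Assumption 2 with $K=G^2/\mu^2$.

(ii) Let the $b_l$ be orthogonal with norm $\mu\sqrt{KN}$, and let $t=\lceil Ns^2/(\mu^2K)\rceil$. We have $s^2\le\sigma^2N\le\mu^2K$, so $t\le N$ and $|J|\ge\frac14\min\{N,\mu^2K/(\sigma^2N)\}$. Lemma 4 gives the stated bound.

For $i\in I_N$, (13) gives $\|x_i^\star-x_j^\star\|^2\le KN(i-j)/i^2\le K(i-j)/i$. The minimizers do not move before or after $I_N$, and $(i-j)/i$ increases with $i$. So Assumption 2 holds at all stages. ∎
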